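\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{coro}{Corollary}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\lip}{\mathrm{lip}}

\title{Robust but Not Certifiable:\\ Wasserstein Learning of Tree Ensembles and Neural Networks with Discrete Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} Wasserstein learning with discrete features is tractable for linear models. For tree ensembles and neural networks, the worst-case loss is NP-hard to evaluate. The usual response is to train a model whose worst-case loss can be bounded through a regularizer, a convex relaxation or a special architecture. We ask whether anything is lost in this step. If a small robust model exists, does a small certifiably robust model exist as well?\\
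\textbf{Methodology/results:} The answer is negative. We construct classification tasks on which an ensemble of bounded-depth trees has almost zero worst-case loss, while no certificate improves on that of the constant model, even at a radius that is smaller by an arbitrary constant factor. This holds unconditionally for regularized ensembles whose depth is up to a constant fraction of the number $K$ of features. If one-way functions exist, it holds for all models and all efficient certificates. Under the low-noise learning parity assumption, a neural network can withstand changes to $\Omega(K)$ features although no efficient model can be certified against $K^{\delta}$ changes, for any fixed $\delta>0$. We also show that Lipschitz regularization matches Wasserstein learning with polynomial overhead in model size if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.\\
\textbf{Managerial implications:} Requiring a verifiable worst-case guarantee can exclude every useful model. Lipschitz regularization can select a fragile model for every choice of the regularization weight, even with unlimited data.
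\end{abstract}

\section{Introduction}

Prediction models in operations management often rely on discrete features, and they are often deployed on data that differ from the training data. Wasserstein learning guards against such shifts by minimizing the largest expected loss over a ball of distributions. For linear models with continuous features, this typically amounts to norm regularization \citep{SKM19,WLM22}. \citet{BSW23} show that discrete features break the identity between the two objective functions. They also show that the problem remains tractable, because its exponentially many constraints admit an efficient separation oracle. The first open question in their conclusions is whether such techniques extend to decision trees, ensemble methods and neural networks.

Verifying the robustness of a given ensemble or network is NP-hard \citep{KTJ16,Katz17}. This does not settle the question, since the learner is free to choose a model that is easy to verify. Much of the literature uses this freedom. It replaces the worst-case loss with a Lipschitz penalty \citep{SKM19,Cranko21}, or it builds the guarantee into the architecture; see \citet{Brau26} and \citet{VF26} for surveys. Existence results support this approach. Separated classes can always be told apart by a Lipschitz function \citep{LB04,Yang20,Bethune22}, and networks that interval arithmetic can certify are universal approximators \citep{BMV20}. These results do not bound the size of the certifiable model in terms of the size of a robust one.

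We show that no polynomial bound of this kind is possible under standard complexity assumptions. Our contributions are as follows.
\begin{enumerate}
\item[\emph{(i)}] From a \emph{modeling perspective}, we prove unconditionally that regularizers cannot stand in for the Wasserstein objective of a tree ensemble. An ensemble of bounded depth can be almost perfectly robust while, for every valid regularizer, no ensemble of linear depth has a smaller regularized loss than the constant model (Theorem~\ref{thm:reg}).
\item[\emph{(ii)}] From a \emph{computational perspective}, we extend this barrier to all models and all efficient certificates, assuming one-way functions (Theorem~\ref{thm:cert}). In particular, no model with an efficient separation oracle can compete with bounded-depth ensembles. For neural networks, the ratio between the robust and the certifiable radius can reach $K^{1-\delta}$, where $K$ is the number of features (Theorem~\ref{thm:nn}).
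\item[\emph{(iii)}] From a \emph{training perspective}, we show that Lipschitz regularization can return a fragile model however it is tuned (Corollary~\ref{coro:tuning}). It matches Wasserstein learning with polynomial overhead precisely when $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:iff}), so a complexity assumption in \emph{(ii)} is unavoidable.
\end{enumerate}

The closest earlier results are cryptographic separations in adversarial learning. \citet{BLPR19} and \citet{DNV19} give tasks where robust classifiers are hard to learn or to evaluate. \citet{GJMM20} give tasks where robustness is attainable only against efficient attackers. In our tasks, the robust classifier is known and efficient, and it withstands unbounded attackers. \citet{GKVZ22} show that undetectable backdoors obstruct the certification of a given model, which leaves open whether another model could be certified. Limitations are also known for specific methods, such as interval arithmetic \citep{MBV22}, norm-bounded networks \citep{ZJHW22} and randomized smoothing \citep{BDMZ20}. To our knowledge, ours is the first separation between robustness and certifiable robustness that depends neither on the architecture nor on the certification method. The proofs draw on classical tools from secret sharing and constraint satisfaction, which we credit where they are used.

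Section~\ref{sec:model} defines the problem, and Section~\ref{sec:sharing} presents our main construction. Section~\ref{sec:complexity} states the three barriers, and Section~\ref{sec:lipschitz} derives their consequences for Lipschitz regularization. Section~\ref{sec:conclusions} concludes. All proofs are in the e-companion.

\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\mF_q$ is the field with $q$ elements. Asymptotic statements refer to sequences of tasks with $K\to\infty$. A function is \emph{efficient} if it has rational values that are computed by Boolean circuits of polynomial size. We do not restrict the time or the data needed to find these circuits. Two distributions are \emph{indistinguishable} if the expectations of every efficient $[0,1]$-valued function under them differ by $K^{-\omega(1)}$. All hardness assumptions refer to polynomial-size circuits.

\section{Wasserstein Learning with Nonlinear Models}\label{sec:model}

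A sample $(z,y)$ consists of $K$ discrete features $z\in\mZ=\mZ_1\times\ldots\times\mZ_K$, where each $\mZ_i$ is finite, and a label $y\in\{\pm1\}$. The distance $d(z,z')$ counts the features in which $z$ and $z'$ differ. The Wasserstein distance $\mathrm{W}(\mP,\mQ)$ is the least expected value of $d$ over the couplings of $\mP$ and $\mQ$ that preserve the label. This is the setting of \citet{BSW23} with $p=1$, fixed labels and no numerical features.

A \emph{model} is a function $g:\mZ\to\mR$, and $\lip(g)$ is its Lipschitz modulus with respect to $d$. An \emph{ensemble of depth $D$} is a weighted sum of decision trees, each of which branches on at most $D$ features along any path. We use the hinge loss $l_g(z,y)=\max\{0,1-y\,g(z)\}$. The \emph{worst-case loss} of $g$ at radius $\epsilon$ is
\begin{equation}\label{eq:dual}
V_\epsilon(g;\mP)\;=\;\max_{\mQ:\,\mathrm{W}(\mP,\mQ)\le\epsilon}\mE_\mQ[l_g]\;=\;\min_{\lambda\ge0}\;\lambda\epsilon+\mE_\mP[\varphi_{g,\lambda}],
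\end{equation}
where $\varphi_{g,\lambda}(z,y)=\max_{z'\in\mZ}\{l_g(z',y)-\lambda d(z,z')\}$. The second identity is linear programming duality. Evaluating $\varphi_{g,\lambda}$ is the separation problem that \citet{BSW23} solve for linear models. The constant model $g=0$ has worst-case loss $1$ at every radius, so a bound of $1$ is vacuous.

\begin{defi}[Regularizers and Certificates]\label{def:cert}
Fix a model $g$ and a radius $\epsilon$, and let $\widehat\mP_{\mathcal D}$ be the empirical distribution of a dataset $\mathcal D$.
\begin{enumerate}
\item[(i)] A number $\mathfrak R(g)$ is a \emph{valid regularizer} if $V_\epsilon(g;\widehat\mP_{\mathcal D})\le\mE_{\widehat\mP_{\mathcal D}}[l_g]+\mathfrak R(g)$ for every dataset $\mathcal D$.
\item[(ii)] A function $U$ on datasets of size $N$ is a \emph{certificate} if $V_\epsilon(g;\widehat\mP_{\mathcal D})\le U(\mathcal D)$ for every such dataset.
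\end{enumerate}
\end{defi}

For example, $\epsilon\cdot\lip(g)$ is a valid regularizer. We do not require regularizers to be computable. Any tractable reformulation or conservative approximation of~\eqref{eq:dual} provides an efficient certificate. A certificate may be tailored to $g$, but it has to be correct for all datasets.

If the size of the model is unrestricted, then Lipschitz regularization loses nothing. The following observation is a variant of the Lipschitz extension arguments of \citet{LB04} and \citet{ZYG24}.

\begin{obs}\label{obs:envelope}
For any model $f$ and any $\lambda\ge0$, the envelope $g(z)=\min_{z'}\{f(z')+\lambda d(z,z')\}$ satisfies $\lip(g)\le\lambda$ and $l_g\le\varphi_{f,\lambda}$. If $\lambda$ is optimal in~\eqref{eq:dual} for $f$, then $\mE_\mP[l_g]+\epsilon\cdot\lip(g)\le V_\epsilon(f;\mP)$.
\end{obs}

For a single decision tree, the envelope can be computed by enumerating the leaves. For ensembles and networks, it is NP-hard to compute. The question is whether some other efficient model can take its place.

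\section{Label Sharing Scheme}\label{sec:sharing}

We spread the label over the features in a way that is governed by an instance of a constraint satisfaction problem. If the instance is far from satisfiable, then a vote of shallow trees recovers the label despite many changes. If the instance is satisfiable, then a few changes remove all information about the label. Each sample carries its own instance. A good certificate would therefore have to tell the two kinds of instances apart, whereas a robust classifier need not.

Fix $n$ variables over a finite alphabet $\Sigma$, an odd arity $k$ and a bound $\Delta$ on the number of occurrences of each variable. A \emph{constraint} $e$ consists of $k$ occurrences $(u_1,j_1),\ldots,(u_k,j_k)\in[n]\times[\Delta]$ and a non-empty set $A_e\subseteq\Sigma^k$ of accepted patterns. An \emph{instance} $I$ is a set of $m$ constraints in which no occurrence is used twice. An assignment $x\in\Sigma^n$ \emph{satisfies} $I$ if $(x_{u_1},\ldots,x_{u_k})\in A_e$ for all $e\in I$.

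\begin{defi}[Soundness]
A set $S\subseteq[n]\times\Sigma$ \emph{hits} the constraint $e$ if there is $a\in A_e$ with $(u_i,a_i)\in S$ for more than half of the indices $i\in[k]$. An instance is \emph{$\Lambda$-sound} if every $S$ with $|S|\le\Lambda n$ hits at most $m/8$ of its constraints.
\end{defi}

Let $\mathcal T$ be a fixed set of constraints that contains all instances under consideration. We use $K=|\mathcal T|+n|\Sigma|$ features: a binary \emph{switch} $s_e$ for each $e\in\mathcal T$, and a \emph{table} $z_{u,\sigma}\in\{\pm1\}^{[\Delta]\times\Sigma^k}$ for each $(u,\sigma)\in[n]\times\Sigma$. Each table is one categorical feature. Since $\Sigma$, $k$ and $\Delta$ will be constants, it has a bounded number of levels. Given an instance $I$, we draw a sample as follows.
\begin{enumerate}
\item Draw $y\in\{\pm1\}$ uniformly, and set $s_e=1$ if $e\in I$ and $s_e=0$ otherwise.
\item Independently for each $e\in I$, draw signs $(b_{e,a})_{a\in A_e}$ uniformly subject to $\prod_{a\in A_e}b_{e,a}=y$.
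\item For each $e\in I$, $a\in A_e$ and $i\in[k]$, write $b_{e,a}$ into entry $(j_i,a)$ of the table $z_{u_i,a_i}$. Set all other entries to $+1$.
\end{enumerate}
Steps 2 and 3 are the secret sharing scheme of \citet{BL88}, applied to a monotone formula of the type that \citet{DS04} associate with label cover. We decode by majority, which corrects errors as well as erasures:
\begin{equation}\label{eq:forest}
f(z)\;=\;\frac2m\sum_{e\in\mathcal T}s_e\prod_{a\in A_e}\mathop{\mathrm{maj}}_{i\in[k]}\;z_{u_i,a_i}(j_i,a).
\end{equation}
This is an ensemble of $|\mathcal T|$ trees of depth at most $1+k|\Sigma|$, and it does not depend on $I$.

\begin{lem}\label{lem:sharing}
Assume that $m\ge8\Lambda n$, and let $(z,y)$ be drawn from the instance $I$.
\begin{enumerate}
\item[(i)] If $I$ is $\Lambda$-sound, then $l_f(z',y)=0$ whenever $d(z,z')\le\Lambda n$. If $I$ is random and $\mP$ is the resulting distribution of $(z,y)$, then for all $r\ge0$,
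\[
V_r(f;\mP)\;\le\;\frac{4r}{\Lambda n}+3\cdot\mathrm{Prob}(I\text{ is not $\Lambda$-sound}).
\]
\item[(ii)] If $x$ satisfies $I$, then resetting the $n$ tables $z_{u,x_u}$, $u\in[n]$, to all ones gives a feature vector $\bar z$ that is independent of $y$.
\end{enumerate}
\end{lem}

\section{Complexity Analysis}\label{sec:complexity}

Our first result needs no complexity assumption. The parameter $\Lambda$ is the ratio between the radius that the robust model withstands and the radius at which all regularizers fail.

\begin{thm}[Absence of Regularizers for Ensembles]\label{thm:reg}
For every $\Lambda\ge1$ there is $c>0$ such that for infinitely many $K$, there are a distribution $\mP$, a radius $\epsilon\ge cK$ and an ensemble $f$ of at most $K$ trees of depth $\mathcal O(\Lambda^3)$ with the following properties.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, the model $f$ predicts the correct label after any change of up to $\Lambda\epsilon$ features. Moreover, $V_r(f;\mP)\le4r/(\Lambda\epsilon)+o(1)$ for all $r\ge0$.
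\item[(ii)] Every ensemble $g$ of depth at most $cK$, with any number of trees and any weights, satisfies $\mE_\mP[l_g]+\mathfrak R(g)\ge1$ for every regularizer that is valid at radius $\epsilon$.
\end{enumerate}
\end{thm}

Theorem~4 of \citet{BSW23} states that the Wasserstein objective of a linear model is not \emph{equal} to a regularized objective. For ensembles, Theorem~\ref{thm:reg} shows that every regularized \emph{upper bound} can be vacuous, even at a much smaller radius and for much deeper trees. Our main result removes the restriction to ensembles and to regularizers.

\begin{thm}[Absence of Certificates]\label{thm:cert}
Assume that one-way functions exist. For every $\Lambda\ge1$ there is $D$ such that for infinitely many $K$, there are an efficiently samplable distribution $\mP$, a radius $\epsilon=\Theta(K^{1/3})$ and an ensemble $f$ of at most $K$ trees of depth $D$ with the following properties.
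\begin{enumerate}
\item[(i)] Statement (i) of Theorem~\ref{thm:reg} holds.
\item[(ii)] Let $g$ be any model, efficient or not, and let $U$ be an efficient certificate for $g$ at radius $\epsilon$ on datasets of polynomial size $N\ge1$. Then $\mE[U(\mathcal D)]\ge1-o(1)$ when $\mathcal D$ consists of $N$ independent samples from $\mP$.
\end{enumerate}
\end{thm}

If the robust model may be a neural network, the gap becomes almost as large as the number of features allows. We use the assumption that \emph{learning parity with noise exponent $\alpha\in(0,1)$} is hard. It states that $(B,Bx+\eta)$ is indistinguishable from $(B,v)$, where $B\in\mF_2^{m\times m/2}$, $x\in\mF_2^{m/2}$ and $v\in\mF_2^m$ are uniform, and the entries of $\eta$ are independent and equal to $1$ with probability $m^{-\alpha}$. The case $\alpha=1/2$ goes back to \citet{Ale03}, and no efficient attack is known for any $\alpha<1$.

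\begin{thm}[Polynomial Gap for Neural Networks]\label{thm:nn}
Assume that learning parity with noise exponent $\alpha$ is hard. For every $\delta\in(0,\alpha)$ there is $c>0$ such that for infinitely many $K$, there are an efficiently samplable distribution $\mP$ with $K$ binary features and a ReLU network $f$ of polynomial size with the following properties.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, the model $f$ predicts the correct label after any change of up to $cK$ features. Moreover, $V_r(f;\mP)\le2r/(cK)+o(1)$ for all $r\ge0$.
\item[(ii)] Statement (ii) of Theorem~\ref{thm:cert} holds at radius $\epsilon=K^{1-\alpha+\delta}$ for every efficient model $g$.
\end{enumerate}
\end{thm}

If the assumption holds for all $\alpha<1$, then the exponent of $\epsilon$ can be made arbitrarily small. Both theorems bear directly on the question of \citet{BSW23}.

\begin{coro}\label{coro:oracle}
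Consider $\mP$ and $\epsilon$ from Theorem~\ref{thm:cert} or~\ref{thm:nn}, and let $g$ be an efficient model.
\begin{enumerate}
\item[(i)] Every regularizer that is valid at radius $\epsilon$ satisfies $\mE_\mP[l_g]+\mathfrak R(g)\ge1-o(1)$.
\item[(ii)] If $g$ has an efficient separation oracle, that is, if $(\lambda,z,y)\mapsto\varphi_{g,\lambda}(z,y)$ is efficient, then $V_\epsilon(g;\mP)\ge1-o(1)$.
\end{enumerate}
\end{coro}

Thus no class of efficient models with an efficient separation oracle is competitive with bounded-depth ensembles, even up to a constant factor in the radius.

The proofs of the lower bounds only use perturbations that change at most $\epsilon$ features of each sample. They therefore also apply to certificates for individual predictions. For a model with values in $\{\pm1\}$, the hinge loss is twice the misclassification indicator. In Theorems~\ref{thm:cert} and~\ref{thm:nn}, the \emph{certified accuracy} at radius $\epsilon$ is thus at most $1/2+o(1)$, which a constant classifier attains. If the certificate is randomized and errs with probability at most $\zeta$, this bound becomes $1/2+\zeta+o(1)$. Since Theorem~\ref{thm:cert} does not require $g$ to be efficient, it covers randomized smoothing.

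\section{Comparison with Lipschitz Regularization}\label{sec:lipschitz}

\subsection{Tuning the Regularization Weight}

In practice, the weight of a regularizer is tuned. One may hope that the resulting model is robust even if its guarantee is vacuous. This hope fails once the data contain a shortcut.

\begin{coro}\label{coro:tuning}
Take $\mP$ and $\epsilon$ from any of Theorems~\ref{thm:reg}--\ref{thm:nn}, and obtain $\mP_T$ by appending $T\le K$ binary features that all equal $y$. For Theorem~\ref{thm:reg}, let $\mathcal G$ be the class of ensembles of depth at most $cK$. Otherwise, let $\mathcal G$ be the class of circuits whose size is bounded by any fixed, sufficiently large polynomial. For every $\theta>0$, every minimizer $g$ of $\mE_{\mP_T}[l_g]+\theta\cdot\lip(g)$ over $\mathcal G$ satisfies
\[
V_T(g;\mP_T)\;\ge\;1-2\epsilon/T-o(1).
\]
\end{coro}

The model $f$ ignores the new features and keeps its guarantee. In Theorems~\ref{thm:reg} and~\ref{thm:cert}, the choice $T=\lceil\sqrt\Lambda\,\epsilon\rceil$ gives $f$ a worst-case loss of at most $4/\sqrt\Lambda+o(1)$ at radius $T$. At the same radius, every regularized solution has a worst-case loss of at least $1-2/\sqrt\Lambda-o(1)$.

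\subsection{Equivalence to a Complexity Collapse}

We can say exactly when Observation~\ref{obs:envelope} has an efficient counterpart. Below, $s\ge K$ is the circuit size of $f$, the distribution $\mP$ is arbitrary, and $\epsilon$ ranges over $[1,K]$.

\begin{thm}[Completeness of Lipschitz Regularization]\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item[(ii)] For all $f$, $\mP$ and $\epsilon$, there is a model $g$ of size polynomial in $s$ with
\[
\mE_\mP[l_g]+\epsilon\cdot\lip(g)\le V_\epsilon(f;\mP)+1/s.
\]
\item[(iii)] There is a constant $G\ge1$ such that for each fixed $D$, all ensembles $f$ of depth $D$ and all $\mP$ and $\epsilon$, there is a model $g$ of size polynomial in $s$ with
\[
\mE_\mP[l_g]+\epsilon\cdot\lip(g)\le V_{G\epsilon}(f;\mP)+1/2.
\]
\end{enumerate}
\end{thm}

\section{Conclusions}\label{sec:conclusions}

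For linear models and single trees, robustness to changes in discrete features can be verified efficiently. For ensembles of bounded depth, we have shown that robustness can be attainable while no choice of architecture, regularizer or relaxation can certify it. The obstacle is a property of the learning task.

Our tasks are constructed, and the constants in Theorems~\ref{thm:reg} and~\ref{thm:cert} are large. The results do not say how large the gap is on benchmark data, and they do not prevent heuristics from finding the robust model. They show that a general guarantee for a tractable surrogate needs further assumptions on the data or on the competing models. It remains open how the gap depends on the depth, and whether it is bounded for ensembles of depth two. It would also be useful to identify distributional assumptions under which the gap closes.

{\small
\begin{thebibliography}{99}
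\setlength{\itemsep}{0pt}
\bibitem[Alekhnovich(2003)]{Ale03} Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{FOCS}.
\bibitem[Arora et~al.(1998)]{ALMSS98} Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45(3).
\bibitem[Baader et~al.(2020)]{BMV20} Baader, M., M. Mirman, and M. Vechev (2020). Universal approximation with certified networks. \emph{ICLR}.
\bibitem[Belbasi et~al.(2023)]{BSW23} Belbasi, R., A. Selvi, and W. Wiesemann (2023). It's all in the mix: Wasserstein classification and regression with mixed features. arXiv:2312.12230.
\bibitem[Benabbas et~al.(2012)]{BGMT12} Benabbas, S., K. Georgiou, A. Magen, and M. Tulsiani (2012). SDP gaps from pairwise independence. \emph{Theory of Computing} 8.
\bibitem[Benaloh and Leichter(1988)]{BL88} Benaloh, J. and J. Leichter (1988). Generalized secret sharing and monotone functions. \emph{CRYPTO}.
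\bibitem[Ben-Or et~al.(1993)]{BCG93} Ben-Or, M., R. Canetti, and O. Goldreich (1993). Asynchronous secure computation. \emph{STOC}.
\bibitem[B\'ethune et~al.(2022)]{Bethune22} B\'ethune, L. et al. (2022). Pay attention to your loss: Understanding misconceptions about Lipschitz neural networks. \emph{NeurIPS}.
\bibitem[Blum et~al.(2020)]{BDMZ20} Blum, A., T. Dick, N. Manoj, and H. Zhang (2020). Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR} 21.
\bibitem[Brau et~al.(2026)]{Brau26} Brau, F., G. Piras, M. Pintor, and B. Biggio (2026). Lipschitz thinking: Ten years of certifiable-by-design robust neural networks. arXiv:2610.06252.
\bibitem[Bubeck et~al.(2019)]{BLPR19} Bubeck, S., Y. T. Lee, E. Price, and I. Razenshteyn (2019). Adversarial examples from computational constraints. \emph{ICML}.
\bibitem[Cramer et~al.(2000)]{CDM00} Cramer, R., I. Damg{\aa}rd, and U. Maurer (2000). General secure multi-party computation from any linear secret-sharing scheme. \emph{EUROCRYPT}.
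\bibitem[Cranko et~al.(2021)]{Cranko21} Cranko, Z., Z. Shi, X. Zhang, R. Nock, and S. Kornblith (2021). Generalised Lipschitz regularisation equals distributional robustness. \emph{ICML}.
\bibitem[Degwekar et~al.(2019)]{DNV19} Degwekar, A., P. Nakkiran, and V. Vaikuntanathan (2019). Computational limitations in robust classification and win-win results. \emph{COLT}.
\bibitem[Dinur and Safra(2004)]{DS04} Dinur, I. and S. Safra (2004). On the hardness of approximating label-cover. \emph{Information Processing Letters} 89(5).
\bibitem[Feige(1998)]{Fei98} Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45(4).
\bibitem[Garg et~al.(2020)]{GJMM20} Garg, S., S. Jha, S. Mahloujifar, and M. Mahmoody (2020). Adversarially robust learning could leverage computational hardness. \emph{ALT}.
\bibitem[Goldreich(1990)]{Gol90} Goldreich, O. (1990). A note on computational indistinguishability. \emph{Information Processing Letters} 34(6).
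\bibitem[Goldwasser et~al.(2022)]{GKVZ22} Goldwasser, S., M. P. Kim, V. Vaikuntanathan, and O. Zamir (2022). Planting undetectable backdoors in machine learning models. \emph{FOCS}.
\bibitem[H{\aa}stad et~al.(1999)]{HILL99} H{\aa}stad, J., R. Impagliazzo, L. Levin, and M. Luby (1999). A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing} 28(4).
\bibitem[Kantchelian et~al.(2016)]{KTJ16} Kantchelian, A., J. D. Tygar, and A. Joseph (2016). Evasion and hardening of tree ensemble classifiers. \emph{ICML}.
\bibitem[Katz et~al.(2017)]{Katz17} Katz, G., C. Barrett, D. Dill, K. Julian, and M. Kochenderfer (2017). Reluplex: An efficient SMT solver for verifying deep neural networks. \emph{CAV}.
\bibitem[Krawczyk(1993)]{Kra93} Krawczyk, H. (1993). Secret sharing made short. \emph{CRYPTO}.
\bibitem[Mirman et~al.(2022)]{MBV22} Mirman, M., M. Baader, and M. Vechev (2022). The fundamental limits of neural networks for interval certified robustness. \emph{TMLR}.
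\bibitem[Raz(1998)]{Raz98} Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing} 27(3).
\bibitem[Shafieezadeh-Abadeh et~al.(2019)]{SKM19} Shafieezadeh-Abadeh, S., D. Kuhn, and P. Mohajerin Esfahani (2019). Regularization via mass transportation. \emph{JMLR} 20.
\bibitem[Spielman(1996)]{Spi96} Spielman, D. (1996). Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory} 42(6).
\bibitem[Vidal and Ferry(2026)]{VF26} Vidal, T. and J. Ferry (2026). Trustworthy machine learning through the lens of combinatorial optimization: Survey and research perspectives. arXiv:2607.07762.
\bibitem[von Luxburg and Bousquet(2004)]{LB04} von Luxburg, U. and O. Bousquet (2004). Distance-based classification with Lipschitz functions. \emph{JMLR} 5.
\bibitem[Wu et~al.(2022)]{WLM22} Wu, Q., J. Y.-M. Li, and T. Mao (2022). On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716.
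\bibitem[Yang et~al.(2020)]{Yang20} Yang, Y.-Y., C. Rashtchian, H. Zhang, R. Salakhutdinov, and K. Chaudhuri (2020). A closer look at accuracy vs.\ robustness. \emph{NeurIPS}.
\bibitem[Zhang et~al.(2022)]{ZJHW22} Zhang, B., D. Jiang, D. He, and L. Wang (2022). Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective. \emph{NeurIPS}.
\bibitem[Zhang et~al.(2024)]{ZYG24} Zhang, L., J. Yang, and R. Gao (2024). Optimal robust policy for feature-based newsvendor. \emph{Management Science} 70(4).
\end{thebibliography}}

\clearpage
\begin{center}\LARGE E-Companion\end{center}

\section*{Appendix A: Proofs for Tree Ensembles}

\begin{proof}[\bf Proof of Observation~\ref{obs:envelope}]
The function $g$ is a minimum of $\lambda$-Lipschitz functions, so $\lip(g)\le\lambda$. We have $1-g(z)=\max_{z'}\{1-f(z')-\lambda d(z,z')\}\le\varphi_{f,\lambda}(z,+1)$ and $\varphi_{f,\lambda}\ge0$, which settles the label $+1$. For the label $-1$, the bound $g\le f$ gives $l_g(z,-1)\le l_f(z,-1)\le\varphi_{f,\lambda}(z,-1)$. The last claim follows from~\eqref{eq:dual}.
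\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sharing}]
For (i), let $t=d(z,z')$. At most $m+t$ switches are on in $z'$. For every instance, we therefore have $l_f(z',y)\le3+2t/m\le3+t/(4\Lambda n)$.

Assume now that $I$ is $\Lambda$-sound and that $t\le\Lambda n$. Let $S$ be the set of changed tables. If $S$ does not hit $e\in I$, then each majority in the term of $e$ in~\eqref{eq:forest} returns $b_{e,a}$, and their product is $y$. With the original switches, $y$ times the sum in~\eqref{eq:forest} is thus at least $m-2\cdot m/8$. Each changed switch alters the sum by $1$, and $t\le m/8$. Hence $y f(z')\ge5/4$ and $l_f(z',y)=0$.

Together, the two bounds give $l_f(z',y)\le4t/(\Lambda n)$ for all $z'$ if $I$ is $\Lambda$-sound. Otherwise, we have $l_f(z',y)\le3+4t/(\Lambda n)$. Taking expectations under a coupling with $\mE[t]\le r$ proves (i).

For (ii), let $a^\star=(x_{u_1},\ldots,x_{u_k})\in A_e$ be the pattern that $x$ selects in $e\in I$. All $k$ copies of $b_{e,a^\star}$ lie in the tables that are reset. Thus $\bar z$ is a function of $I$, $x$ and the signs $b_{e,a}$ with $a\ne a^\star$. For either value of $y$, these signs are independent and uniform.
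\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:reg}]
We proceed in four steps. We first fix the variables of each constraint. We then show that random patterns give a sound instance, and that planted satisfiable instances look the same locally. These three steps follow the standard construction of integrality gaps from pairwise independent predicates \citep{BGMT12}. The last step bounds the regularized loss.

Choose a prime $q$ with $320(80\Lambda)^3\le q\le 700(80\Lambda)^3$. Set $\Sigma=\mF_q$, $k=5$ and $\Delta=2560q$. For a large integer $\nu$, we use $n=5\nu$ variables in five groups of size $\nu$, and $m=\Delta\nu\ge8\Lambda n$ constraints.

\emph{Step 1.} Independently for each $i\in[5]$, assign the $i$-th positions of the constraints to the variables of group $i$, uniformly among the assignments that use each variable $\Delta$ times. Let $\beta=(1000\Delta)^{-2}$, and fix a set of $t\le\beta\nu$ constraints. Reveal its $5t$ variables one at a time. Each repeats an earlier one with conditional probability at most $t\Delta/(m-t)\le2t/\nu$. A set with at most $3.5t$ distinct variables has at least $1.5t$ repetitions. The probability that such a set of size $t$ exists is thus at most
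\[
\binom mt\,2^{5t}\Big(\frac{2t}\nu\Big)^{1.5t}\;\le\;\big(250\Delta\sqrt{t/\nu}\big)^t\;\le\;4^{-t}.
\]
Since $\sum_{t\ge1}4^{-t}<1$, we can fix an assignment for which every set of $1\le t\le\beta\nu$ constraints has more than $3.5t$ distinct variables. More than $2\cdot3.5t-5t=2t$ of them then occur only once in the set. In particular,
\begin{equation}\label{eq:private}
\text{some constraint of the set has three variables that occur nowhere else in the set.}
\end{equation}

\emph{Step 2.} Let $C=\{(a+bi)_{i\in[5]}:a,b\in\mF_q\}$. Any two coordinates of a uniform element of $C$ are independent and uniform. Given shifts $c_e\in\mF_q^5$, we set $A_e=c_e+C$. Let $\mathcal T$ contain the $mq^3$ constraints that can arise in this way, so that $K=\Theta(\nu)$. Define $\mP$ by drawing the shifts independently and uniformly, and then sampling as in Section~\ref{sec:sharing}. Set $\epsilon=n$.

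Fix $S$ with $|S|\le\Lambda n$, and let $S_u=\{\sigma:(u,\sigma)\in S\}$. The average of $\sum_i|S_{u_i}|$ over the constraints is $\Delta|S|/m\le5\Lambda$. This sum thus exceeds $80\Lambda$ for at most $m/16$ constraints. The other constraints are hit independently. A union bound over the codewords and the triples of positions shows that each is hit with probability at most
\[
q^2\cdot10\cdot(80\Lambda/q)^3\le1/32.
\]
By Hoeffding's inequality, more than $m/16$ of them are hit with probability at most $\exp(-m/512)=\exp(-qn)$. There are at most $2^{qn}$ sets $S$. The instance is therefore $\Lambda$-sound with probability $1-o(1)$, and Lemma~\ref{lem:sharing}~(i) proves statement (i). The depth of $f$ is at most $1+5q=\mathcal O(\Lambda^3)$.

\emph{Step 3.} Define $\mP'$ like $\mP$, but with $c_e=(x_{u_1},\ldots,x_{u_5})-w_e$, where $x\in\mF_q^n$ and the $w_e\in C$ are independent and uniform. Then $x$ satisfies the instance.

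We claim that any $\lfloor\beta\nu\rfloor$ of these shifts are still independent and uniform. They are a linear function of $(x,w)$. If the claim failed, some linear form $\sum_{e\in F}v_e^\top c_e$ would vanish identically in $(x,w)$, where $1\le|F|\le\beta\nu$ and all $v_e\ne0$. Each $v_e$ would then be orthogonal to $C$ and thus have at least three non-zero entries. Also, $v_e$ would vanish at every variable that occurs only once in $F$. By~\eqref{eq:private}, some $v_e$ would have at most two non-zero entries, which is a contradiction.

Each feature depends on the shifts and signs of at most $\Delta$ constraints. Given $y$ and the shifts, the signs of different constraints are independent, and those of $e$ depend only on $c_e$ and $y$. Hence any $\lfloor\beta\nu/\Delta\rfloor$ features have the same joint distribution with $y$ under $\mP$ and $\mP'$. Choose $c>0$ with $cK\le\beta\nu/\Delta$, so that also $cK\le\epsilon$. An ensemble $g$ of depth at most $cK$ is a sum of functions of at most $cK$ features, one for each leaf. Therefore $\mE_\mP[yg(z)]=\mE_{\mP'}[yg(z)]$.

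\emph{Step 4.} Let $\mu=\max\{g(z)-g(z'):d(z,z')\le\epsilon\}$. By Lemma~\ref{lem:sharing}~(ii), we have
\[
\mE_{\mP'}[yg(z)]=\mE[y(g(z)-g(\bar z))]\le\mu.
\]
Step 3 then gives $\mE_\mP[l_g]\ge\max\{0,1-\mu\}$. It remains to show that $\mathfrak R(g)\ge\min\{1,\mu\}$. Let $z,z'$ attain $\mu$, and apply Definition~\ref{def:cert} to datasets with one sample. If $g(z)\le1$, then moving $(z,+1)$ to $z'$ raises the loss by $\mu$. If $g(z')\ge-1$, then moving $(z',-1)$ to $z$ raises it by $\mu$. In the remaining case, moving $(z,+1)$ to $z'$ raises it by more than $2$.
\end{proof}

The proof of Theorem~\ref{thm:cert} relies on two lemmas. We write $\tilde g$ for the truncation of $g$ to $[-1,1]$. Note that $l_g(z,y)\ge1-y\tilde g(z)\in[0,2]$ and $\lip(\tilde g)\le\lip(g)$.

\begin{lem}\label{lem:transfer}
Let $\mP$ and $\mP'$ be efficiently samplable and indistinguishable, and let $g$ be a model. Assume that $(z,y)\sim\mP'$ can be coupled with a vector $\bar z$ such that $d(z,\bar z)\le\epsilon$ and $\mE[y\tilde g(\bar z)]\le o(1)$. Then every efficient certificate $U$ for $g$ at radius $\epsilon$ satisfies $\mE[U(\mathcal D)]\ge1-o(1)$ on polynomially many independent samples from $\mP$.
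\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:transfer}]
Let $\mathcal D'$ consist of $N$ independent samples $(z^i,y^i)$ from $\mP'$. Replacing each $z^i$ with $\bar z^i$ moves the empirical distribution by at most $\epsilon$. Hence
\[
\min\{U(\mathcal D'),2\}\;\ge\;\frac1N\sum_{i\in[N]}\big(1-y^i\tilde g(\bar z^i)\big),
\]
and the right-hand side has expectation at least $1-o(1)$. Exchanging the samples one at a time shows that $\mathcal D$ and $\mathcal D'$ are indistinguishable. The function $\min\{U,2\}$ is efficient and takes values in $[0,2]$. Its expectation thus changes by $o(1)$ when we replace $\mathcal D'$ with $\mathcal D$.
\end{proof}

If $U\ge0$ is randomized and errs with probability at most $\zeta$ on each dataset, the same argument gives the lower bound $1-2\zeta-o(1)$.

We use the hardness of label cover in the following standard form \citep{ALMSS98,Raz98,Fei98}. For every $\tau>0$, there are finite sets $\Sigma,\Sigma'$ and integers $d_1,d_2$ such that every language in NP has a polynomial-time reduction with these properties. An input is mapped to a bipartite graph with left degree $d_1$ and right degree $d_2$, together with a surjection $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling of the vertices satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. If the input is in the language, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\tau$ of them. By padding, the number $n$ of left vertices depends only on the input length and is at least that length.

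\begin{lem}\label{lem:pcp}
Fix $\Lambda\ge1$ and a language in NP. There is a polynomial-time map from inputs to instances with $k=3$, constant $\Sigma$ and $\Delta$, and $m\ge8\Lambda n$, where $n$ and $m$ depend only on the input length. Inputs in the language give satisfiable instances, and all other inputs give $\Lambda$-sound instances.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pcp}]
Apply the above reduction with $\tau=1/(48^3\Lambda^2)$, and take the left vertices as variables. For each right vertex $v$ and each ordered triple of edges $u_1v,u_2v,u_3v$, not necessarily distinct, create $\lceil8\Lambda\rceil$ constraints. Each accepts the patterns with $\pi_{u_1v}(a_1)=\pi_{u_2v}(a_2)=\pi_{u_3v}(a_3)$. Such patterns exist by surjectivity. Every variable occurs a constant number of times, and $m\ge8\Lambda n$. A labeling that satisfies all edges satisfies the instance.

Consider now an input outside the language, and fix $S$ with $|S|\le\Lambda n$. Call $u$ \emph{light} if $S_u=\{\sigma:(u,\sigma)\in S\}$ has at most $48\Lambda$ elements. At most a fraction $1/48$ of the variables are not light. By regularity, at most a fraction $1/16$ of the constraints contain such a variable.

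Draw a uniform right vertex $v$ and two independent uniform edges $uv$ and $u'v$. Let $\psi$ be the probability that $u$ and $u'$ are light and that $\pi_{uv}(S_u)$ meets $\pi_{u'v}(S_{u'})$. Then $S$ hits at most a fraction $1/16+3\psi$ of the constraints.

To bound $\psi$, label each $u$ with a uniform element of $S_u$. Independently, for each $v$, draw a uniform edge $u'v$ and a uniform element of $S_{u'}$, and label $v$ with its image under $\pi_{u'v}$. Use arbitrary labels when a set is empty. This labeling satisfies an expected fraction of at least $\psi/(48\Lambda)^2$ of the edges. Hence $\psi\le(48\Lambda)^2\tau=1/48$, and $S$ hits at most $m/8$ constraints.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cert}]
By \citet{HILL99}, there is a pseudorandom generator $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$. Its image is a language in NP. Let $w\mapsto I(w)$ be the map that Lemma~\ref{lem:pcp} provides for this language. Let $\mathcal T$ be the set of all constraints with the parameters of that lemma, so that $K=\Theta(n^3)$. Set $\epsilon=n$, and let $f$ be the ensemble~\eqref{eq:forest}, whose depth is at most $D=1+3|\Sigma|$.

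Define $\mP$ by drawing $w\in\{0,1\}^{2\kappa}$ uniformly and sampling from $I(w)$. With probability at least $1-2^{-\kappa}$, the string $w$ lies outside the image of $\Gamma$, and $I(w)$ is $\Lambda$-sound. Statement (i) follows from Lemma~\ref{lem:sharing}~(i).

Define $\mP'$ in the same way, but let $w$ be the output of $\Gamma$ on a uniform seed. The two distributions are efficiently samplable and indistinguishable. Under $\mP'$, the instance is satisfiable and independent of $y$. Lemma~\ref{lem:sharing}~(ii) thus gives $\bar z$ with $d(z,\bar z)\le\epsilon$ and $\mE[y\tilde g(\bar z)]=0$ for every model $g$. Statement (ii) follows from Lemma~\ref{lem:transfer}.
\end{proof}

\section*{Appendix B: Proofs for Neural Networks}

We use the symmetric secret sharing scheme of \citet{CDM00}. Let $M$ be a binary matrix with rows $M_1,\ldots,M_m$. To \emph{share} a bit $b$, draw a uniform symmetric matrix $X$ over $\mF_2$ with $X_{11}=b$, and let the $i$-th share be the vector $XM_i^\top$. We call $M$ \emph{good} if $Mw$ has more than $m/10$ non-zero entries whenever $w_1=1$. Our decoder discards a maximal matching of inconsistent shares, an idea familiar from \citet{BCG93}.

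\begin{lem}\label{lem:cdm}
\emph{(i)} There is a polynomial-time algorithm that recovers $b$ from a good matrix $M$ and the $m$ shares, provided that at most $m/30$ shares have been altered. \emph{(ii)} For any $M$ and any $w$ with $w_1=1$, the joint distribution of the shares $i$ with $M_iw=0$ does not depend on $b$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cdm}]
For (i), we first note that the unit row vector $\mathbf e_1^\top$ lies in the span of $\{M_i:i\in J\}$ whenever $|J|\ge9m/10$. Otherwise, there would be $w$ with $w_1=1$ and $M_iw=0$ for all $i\in J$, and $M$ would not be good.

Let $\rho_1,\ldots,\rho_m$ be the received shares. Join $i$ and $j$ by an edge if $M_j\rho_i\ne M_i\rho_j$. Since $X$ is symmetric, every edge has an altered endpoint. Compute a maximal matching, and let $J$ be the set of unmatched indices. Then $J$ spans no edge and omits at most $2m/30$ indices. The set $J_0\subseteq J$ of unaltered indices thus has at least $9m/10$ elements. For $i\in J$ and $j\in J_0$, we have
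\[
M_j\rho_i\;=\;M_i\rho_j\;=\;M_iXM_j^\top\;=\;M_jXM_i^\top.
\]
Since $\mathbf e_1^\top$ lies in the span of the rows in $J_0$, it follows that $\mathbf e_1^\top\rho_i=\mathbf e_1^\top XM_i^\top$ for all $i\in J$. The algorithm solves $\sum_{i\in J}\gamma_iM_i=\mathbf e_1^\top$ and returns $\sum_{i\in J}\gamma_i\mathbf e_1^\top\rho_i=X_{11}=b$.

For (ii), the map $X\mapsto X+ww^\top$ is a bijection of the symmetric matrices. It flips $X_{11}$ and preserves every share with $M_iw=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:nn}]
We apply the above scheme recursively along a tree. To keep the shares short, we share keys rather than long messages, as in \citet{Kra93}. We describe the distribution, prove robustness, and then construct the indistinguishable distribution that Lemma~\ref{lem:transfer} requires.

Let $M=[\,v\mid B\,]$, where $B\in\mF_2^{m\times m/2}$ and $v\in\mF_2^m$. If $B$ and $v$ are uniform, then $M$ fails to be good with probability at most $2^{m/2}\cdot2^{(H(0.1)-1)m}=o(1)$, where $H(0.1)<0.47$ is the binary entropy. If $v=Bx+\eta$, then $w=(1,x)$ satisfies $Mw=\eta$, so $M$ is good with probability $o(1)$. The two distributions of $M$ are thus statistically far apart but indistinguishable. By \citet{Gol90}, pseudorandom generators exist, and we fix one of the form $\Gamma:\{0,1\}^m\to\{0,1\}^{m^2}$. We also fix binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time \citep{Spi96}.

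\emph{The distribution.} Let $h=\lceil2/\delta\rceil$, and consider the complete $m$-ary tree of depth $h$. Given $M$, draw a uniform label $y$. The \emph{key} of the root consists of $m$ copies of the bit $(1+y)/2$. Every other node has an independent uniform key in $\{0,1\}^m$. Each internal node shares its key bit by bit among its $m$ children, using $M$ and fresh randomness. Each child thus receives at most $m^2$ bits, which we pad to length $m^2$. The \emph{record} of the child is this string plus $\Gamma(\text{key of the child})$ over $\mF_2$.

The feature vector $z$ has one \emph{public block}, which encodes $M$ and all records. It also has one block for each leaf, which encodes the key of that leaf after padding it to $m^2$ bits. The public block has length $\Theta(m^{h+2})$, and each of the $m^h$ leaf blocks has length $\Theta(m^2)$. Hence $K=\Theta(m^{h+2})$. Let $\mP$ and $\mP'$ be the distributions of $(z,y)$ for uniform $v$ and for $v=Bx+\eta$, respectively. They are efficiently samplable, and they are indistinguishable by assumption.

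\emph{Robustness.} The classifier $f$ decodes all blocks and then recovers the keys from the leaves to the root. At each node, it subtracts the pads from the records of the children and applies Lemma~\ref{lem:cdm}~(i). Any step that fails returns a fixed default value. The output in $\{\pm1\}$ is read from the first bit of the root key. This procedure is a polynomial-size Boolean circuit. On binary inputs, the units $\max\{0,a+b-1\}$ and $1-a$ simulate AND and NOT, so $f$ is a ReLU network of polynomial size.

Assume that $M$ is good. Corrupting the content of the public block requires $\Omega(K)$ changes. If that block is decoded correctly, then an internal node obtains a wrong key only if more than $m/30$ of its children do. A wrong label therefore requires more than $(m/30)^h$ wrong leaves, each of which requires $\Omega(m^2)$ changes. Hence there is $c>0$ such that $f$ is correct after any $cK$ changes. Since $l_f\le2$, Markov's inequality gives $V_r(f;\mP)\le2r/(cK)+o(1)$. This proves (i).

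\emph{Removing the label under $\mP'$.} Let $S$ be the support of $\eta$. Call a node \emph{hidden} if its path from the root only uses child indices in $S$. Obtain $\bar z$ from $z$ by setting the blocks of all hidden leaves to zero. We claim that $\mE[y\tilde g(\bar z)]=o(1)$ for every efficient $g$.

For $j\in[h+1]$, let $\mathbb H_j$ be the distribution of $(\bar z,y)$ when the records of all hidden nodes of depth at least $j$ are replaced with independent uniform strings. Thus $\mathbb H_{h+1}$ is the true distribution. Consider, under $\mathbb H_{j+1}$, the key of a hidden node of depth $j\ge1$. If the node is a leaf, then its block has been erased. Otherwise, the records of its hidden children are uniform. By Lemma~\ref{lem:cdm}~(ii) with $w=(1,x)$, the shares of its other children can be sampled without knowing its key. In both cases, the key is only needed to compute the pad of the node's own record. Replacing these pads with uniform strings, one at a time, transforms $\mathbb H_{j+1}$ into $\mathbb H_j$. There are polynomially many pads and $\Gamma$ is pseudorandom, so $\mathbb H_{h+1}$ and $\mathbb H_1$ are indistinguishable. Under $\mathbb H_1$, the label enters $\bar z$ only through the shares of the root outside $S$. By Lemma~\ref{lem:cdm}~(ii), it is therefore independent of $\bar z$. This proves the claim.

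With probability $1-o(1)$, we have $|S|\le2m^{1-\alpha}$. In that case,
\[
d(z,\bar z)=\mathcal O\big(m^{(1-\alpha)h+2}\big),
\]
which is at most $K^{1-\alpha+\delta}$ for large $m$ because $\delta h\ge2$. In the remaining case, we redefine $\bar z=z$. This changes $\mE[y\tilde g(\bar z)]$ by $o(1)$, and Lemma~\ref{lem:transfer} proves (ii).
\end{proof}

\section*{Appendix C: Proofs for Oracles and Lipschitz Regularization}

\begin{proof}[\bf Proof of Corollary~\ref{coro:oracle}]
Both parts use certificates with $N=1$. For (i), we may assume that $\mathfrak R(g)\le1$, and we round $\mathfrak R(g)$ up to a multiple of $1/K$. Then $l_g+\mathfrak R(g)$ is an efficient certificate, so its mean is at least $1-o(1)$.

For (ii), we may assume that $V_\epsilon(g;\mP)\le1$. An optimal $\lambda$ in~\eqref{eq:dual} is then at most $1/\epsilon\le1$, and we round it up to a multiple of $K^{-2}$. By~\eqref{eq:dual}, the function $\lambda\epsilon+\varphi_{g,\lambda}$ is an efficient certificate. Since $\varphi_{g,\lambda}$ is non-increasing in $\lambda$ and $\epsilon\le K$, its mean is at most $V_\epsilon(g;\mP)+1/K$.
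\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{coro:tuning}]
The average of the $T$ new features belongs to $\mathcal G$, has zero loss and has Lipschitz modulus $2/T$. Every minimizer $g$ therefore satisfies $\lip(g)\le2/T$. Let $g_0$ be the model on the original features that results from setting all new features to $+1$. This modification changes at most $T$ features of each sample, so $V_T(g;\mP_T)\ge\mE_\mP[l_{g_0}]$. Since $\lip(g_0)\le2/T$, the number $2\epsilon/T$ is a valid regularizer for $g_0$ at radius $\epsilon$. Theorem~\ref{thm:reg}~(ii) or Corollary~\ref{coro:oracle}~(i) now gives $\mE_\mP[l_{g_0}]\ge1-2\epsilon/T-o(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:iff}]
Assume (i). An optimal $\lambda$ in~\eqref{eq:dual} for $f$ is at most $1+\max_z|f(z)|$, since $\epsilon\ge1$. Rounding it up to a multiple of $1/(sK)$ gives a number of polynomial bit length and raises the objective by at most $1/s$. The envelope in Observation~\ref{obs:envelope} can be computed in polynomial time with an NP oracle. By (i), it has a circuit of size polynomial in $s$, which proves (ii). Statement (ii) implies (iii) with $G=1$.

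Assume (iii), and fix a language in NP and an input length. Apply Lemma~\ref{lem:pcp} with $\Lambda=16G$, and let $f$ be the ensemble~\eqref{eq:forest}, where $\mathcal T$ contains all constraints. Let $\mathcal X$ be the set of all samples $(z,y)$ that can be drawn from the instances of inputs outside the language. We may assume that $\mathcal X\neq\emptyset$. For every distribution $\mP$ on $\mathcal X$, Lemma~\ref{lem:sharing}~(i) gives $V_{Gn}(f;\mP)\le1/4$. By (iii) with $\epsilon=n$ and truncation, there is a polynomial-size model $g$ with values in $[-1,1]$ such that
\[
\mE_\mP\big[yg(z)-n\cdot\lip(g)\big]\;\ge\;1/4.
\]
There are finitely many models of this size. By the minimax theorem, some distribution over them makes the expectation of $yg(z)-n\cdot\lip(g)$ at least $1/4$ for every $(z,y)\in\mathcal X$. These payoffs lie in $[-1-2n,1]$, and $\log|\mathcal X|$ is polynomial. By Hoeffding's inequality and a union bound, there is a list of polynomially many such models whose average $\bar g$ satisfies
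\[
y\bar g(z)\;\ge\;n\bar\lambda+1/8\qquad\forall(z,y)\in\mathcal X,
\]
where $\bar\lambda\ge\lip(\bar g)$ is the average of their Lipschitz moduli.

For an input outside the language, the mean of $y\bar g(z)$ over the samples from its instance is thus at least $n\bar\lambda+1/8$. For an input in the language, Lemma~\ref{lem:sharing}~(ii) shows that this mean equals $\mE[y(\bar g(z)-\bar g(\bar z))]\le n\bar\lambda$. Given $\bar g$ and an approximation of $n\bar\lambda$ as advice, we can decide the language by sampling. Reducing the error probability and fixing the random bits yields polynomial-size circuits, which proves (i).
\end{proof}

\end{document}
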